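# What reliable recall costs: Nearly tight bounds for fixed list indexes on random data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of Locality Sensitive Hashing (LSH) averages over hash functions, whereas a deployed index draws them once. We ask what it costs to ensure that a fixed index is blind to at most a fraction δ of the near pairs. We consider $n$ random points in the $d$-dimensional Hamming cube, with $\ln^4 n\le d\le \mathrm{poly}(n)$ and radius $d/(2c)$. A query scans a non-adaptively chosen set of lists. The lists may depend on the data arbitrarily, and the query may first read a directory of $A$ bits per point for free.

Let $n^{\rho_u}$ be the optimal number of list entries per point for ordinary hashing at query cost $n^{\rho_q}$, where $0<\rho_q<1$. We show that an index with $u$ entries per point must satisfy
$$\min\{d,\ln(1/\delta)\}=\tilde O\big(1+A+u/n^{\rho_u}\big),$$
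and that the terms $A$ and $u/n^{\rho_u}$ can each be attained. Up to logarithmic factors, correctness on all queries therefore multiplies the space by $d$ along the whole time–space trade-off, unless the directory is as large as the data.

We also find the balanced cost, up to logarithmic factors, when insertions use hidden coins. Finally, data-independent hashing without false negatives at radius $r$ needs $\tilde\Omega(r^{(c-1)/(c+1)}n^{1/c})$ tables when $\mathrm{polylog}\,n\le r\le\min\{n,d/\ln n\}$.

*Keywords:* Locality sensitive hashing; Recall rate; Time–space trade-offs; Adversarial robustness; Lower bounds

## 1. Introduction

Locality Sensitive Hashing [9] answers near neighbor queries by storing each point in several buckets and scanning the buckets of the query. Suppose that each of $\ell$ independent tables concatenates $k$ hash functions, and that one function makes a given pair collide with probability $p$. Then the pair is retrieved with probability
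$$1-(1-p^k)^\ell. \tag{1}$$

Lu, Wang, Xiao and Song [12] stressed that (1) is an average over indexes, while users experience the *recall rate* of the one index that they built. They analyzed fixed hash functions on random pairs, and argued that the recall rate also stays near (1) on arbitrary large datasets. The second argument treats the collisions of different pairs as independent. This approximation can fail when the queries are concentrated, or are chosen after the index is built [10]. What would it cost to turn their observation into a guarantee?

One way to do so is well known. Build $O(\ln(1/\delta))$ independent copies of the index and let each query use a random copy. Then only a fraction δ of the near pairs is served badly, and with $O(d)$ copies none is. The idea goes back at least to Kleinberg [11]; see also [7]. Andoni, Haris, Kelman and Onak [3] use it to answer all queries in space $\tilde O(dn^{1+\rho+o(1)})$, where $\rho=1/(2c-1)$ for approximation factor $c$. They point to the factor $d$ as the price of this guarantee.

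The same factor appears when false negatives are forbidden. Pagh [18] asked whether some loss of efficiency is then unavoidable. Ahle [1] and Wei [21] removed the loss in the exponent of $n$, with space of the form $dn^{1+\rho+o(1)}$ for the corresponding exponents ρ.

The known lower bounds do not explain this factor. Those of [14,17,19,4,5] concern an average query and do not grow with $d$. In particular, Andoni, Laarhoven, Razenshteyn and Waingarten [4] determined the optimal trade-off for data-independent lists on random data. With $\alpha=1-1/c$, query cost $n^{\rho_q}$ requires $n^{\rho_u-o(1)}$ entries per point, where
$$\rho_u=\frac{\big(\max\{0,\sqrt{1-\alpha^2}-\sqrt{\rho_q}\}\big)^2}{\alpha^2}. \tag{2}$$
Goswami et al. [8] showed that a filter without false negatives needs $\Omega(r^2/d)$ bits per point at radius $r$. That bound adds to (2) and does not multiply it. These results leave open whether carefully correlated tables, or lists fitted to the data, could provide reliability almost for free.

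We show that they cannot. We work with random data in the cube, $\ln^4n\le d\le n^{O(1)}$, and non-adaptive list indexes as defined in Section 2. Put $D=\min\{d,\ln(1/\delta)\}$. The following statements ignore polylogarithmic factors and assume that $D$ exceeds a fixed power of $\ln n$.

1. At query cost $n^{\rho_q}$, a blind fraction of δ requires either $Dn^{\rho_u}$ list entries per point or a directory of $D$ bits per point. Either one suffices (Theorem 1). So the factor $d$ in the space bound of [3] is necessary for list indexes that inspect $n^\rho$ entries and have a smaller directory. For polynomial $d$, the factor also appears in the one-probe cell-probe model (Corollary 1).
2. Suppose that there is no directory, $D\le n$, and insertions use coins on which the queries cannot depend. Then the optimal balanced cost is $D^{(1-\rho)/2}n^\rho$. If instead no coins are tossed after the index is fixed, it lies between $D^{1-\rho}n^\rho$ and $Dn^\rho$ (Theorem 2). We do not close this last gap.

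In a separate result, for data-independent tables and $\mathrm{polylog}\,n\le r\le\min\{n,d/\ln n\}$, forbidding false negatives multiplies the optimal number $n^{1/c}$ of tables by $\tilde\Omega(r^{(c-1)/(c+1)})$ (Theorem 3). Hence the loss that Pagh asked about is unavoidable.

The lower bounds come from one coupling. We generate a data point and a near query coordinate by coordinate. When some list threatens to bring them together, we reveal a little information that stops their correlation from helping that list. Hypercontractivity limits how often this happens, so the pair stays close to a typical near pair.

The ingredients have precedents. Hypercontractivity is used in [19,4], acting on an event when its conditional probability crosses a threshold is Beck's device [6], and the entropy accounting follows Marton [13]. The new step combines them to control all lists at once, with no assumption about their dependence.

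Section 2 describes the model. Section 3 constructs the coupling, Section 4 derives the trade-offs, and Section 5 concludes. Appendix A treats tables without false negatives.

## 2. Preliminaries

Fix $c>1$ and put $\alpha=1-1/c$, $\rho=(1-\alpha)/(1+\alpha)=1/(2c-1)$ and $\varepsilon=1/\ln n$. Throughout, $n$ is large. Except in Appendix A, we assume $\ln^4n\le d\le n^{O(1)}$ and $r=d/(2c)$. The symbols $\tilde O,\tilde\Omega$ hide powers of $\ln n$ that depend only on fixed parameters. Entropies are in nats.

The dataset $P=(x_1,\dots,x_n)$ consists of independent uniform points of $\{\pm1\}^d$. A pair $(i,y)$ is *near* if $\mathrm{dist}(x_i,y)\le r$, that is, if $\langle x_i,y\rangle\ge\alpha d$. Our lower bounds also apply to Euclidean space, with approximation $\sqrt c$, since it contains this instance.

**Definition 1.** A *standard list index* draws a seed $s$ of any size, independently of $P$. From $(P,s)$ it computes a directory $Z$ of $\lfloor An\rfloor$ bits and finitely many lists $L_j\subseteq[n]$. A query $y$ reads $s$ and $Z$, tosses fresh coins, and chooses a set $Q(y)$ of lists to scan. The *space per point* and the *query cost* are
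$$u=\frac1n\,\mathbb E\sum_j|L_j|,\qquad t=\mathbb E\sum_{j\in Q(Y)}(1+|L_j|),$$
where $Y$ is uniform and independent of everything else.

In a *hidden-coin* index, the lists may also depend on further coins that are not part of $s$. A *deterministic* index is a standard index whose queries toss no coins.

The model extends the list-of-points model of [4]. It includes classic LSH, multi-probe LSH with non-adaptive probes, locality sensitive filters, and inverted files whose learned centroids are kept in the directory. The time to compute $Q(y)$ is not charged.

**Definition 2.** Once $(P,s)$ is fixed, let $R(i,y)$ be the probability, over the remaining coins, that query $y$ scans a list containing $i$. The pair is *blind* if $R(i,y)<1/2$. Let $B(P,s)$ be the maximum, over integers $0\le r'\le r$, of the fraction of blind pairs among the pairs at distance $r'$. For $0\le\delta\le1/3$, the index is *δ-reliable* if $\Pr[B(P,s)\le\delta]\ge2/3$. We write $D=\min\{d,\ln(1/\delta)\}$.

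The case $\delta=0$ is the for-all guarantee, which holds even against someone who knows the seed.

Call $(i,y)$ *isolated* if every other data point is at distance at least $(1-\varepsilon)d/2$ from $y$. The lower bounds of Section 4 remain valid if only isolated pairs may count as blind. For such a near pair, $x_i$ is the only correct answer at any fixed approximation factor below $c$.

Uniform signs $\xi,\eta$ are *β-correlated* if $\mathbb E\xi\eta=\beta$. Vectors are β-correlated if their coordinate pairs are independent and β-correlated. We use the two-function hypercontractive inequality [16, Chapter 10]. If $F,G\ge0$ are functions on $\{\pm1\}$, $\sigma,\tau\in(0,1)$, $0<\beta\le1$ and $\sigma\tau=\beta^2(1-\sigma)(1-\tau)$, then
$$\mathbb E\big[F(\xi)^{1-\sigma}G(\eta)^{1-\tau}\big]\le(\mathbb EF)^{1-\sigma}(\mathbb EG)^{1-\tau}. \tag{3}$$
We also use the following consequence of data processing, valid for any event $E$:
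$$\mathrm{KL}(\Pi\,\|\,\Pi_0)\ge\Pi(E)\ln\frac1{\Pi_0(E)}-\ln2. \tag{4}$$

## 3. The analysis of blind pairs for a fixed index

In this section, $0<\beta<\beta+\varepsilon<1$, and $\sigma,\tau\in(0,1)$ satisfy
$$\sigma\tau=(\beta+\varepsilon)^2(1-\sigma)(1-\tau). \tag{5}$$
In particular $\sigma+\tau<1$. For a threshold $\kappa\in(0,1]$, define
$$K=\frac4{\varepsilon(1-\sigma)(1-\tau)},\qquad V(a,b)=ab+K\kappa\,a^{1-\sigma}b^{1-\tau}.$$
The function $V$ is concave in each variable separately. It will bound the chance of a collision in a list that currently has probability $a$ for the data point and $b$ for the query.

### 3.1. One pair of bits

**Lemma 1.** *Let $F,G\ge0$ on $\{\pm1\}$ have means $a,b$ with $a^\sigma b^\tau\le\kappa$. If $\xi,\eta$ are β-correlated, then $\mathbb E\,V(F(\xi),G(\eta))\le V(a,b)$.*

**Proof.** Write $\hat F=(F(1)-F(-1))/2$. At correlation β we have $\mathbb E[F(\xi)G(\eta)]=ab+\beta\hat F\hat G$, and the same identity holds for any two functions. Put
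$$\Gamma'=\hat F\hat G,\qquad\Gamma=\widehat{F^{1-\sigma}}\;\widehat{G^{1-\tau}}.$$
These numbers have the same sign. If $\Gamma\le0$, the expectation is at most its value at correlation zero, and separate concavity finishes the proof.

Suppose $\Gamma>0$. Apply (3) at correlation $\beta+\varepsilon$, and then lower the correlation to β. This gives
$$\mathbb E\big[F(\xi)^{1-\sigma}G(\eta)^{1-\tau}\big]\le a^{1-\sigma}b^{1-\tau}-\varepsilon\Gamma.$$
Since $F\le2a$ and $G\le2b$, the mean value theorem gives
$$\Gamma'\le\frac{(2a)^\sigma(2b)^\tau}{(1-\sigma)(1-\tau)}\,\Gamma\le K\kappa\varepsilon\Gamma.$$
So the first term of $V$ gains at most what the second term loses. □

### 3.2. A coupling that avoids collisions

Let μ be a distribution on a finite set Ω, let $x:\Omega\to\{\pm1\}^d$, and put $\Delta=d\ln2-H(x(\omega))$ for $\omega\sim\mu$. Consider finitely many functions
$$f_j:\Omega\to[0,1],\qquad g_j:\{\pm1\}^d\to[0,1].$$
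Let $V_0=\sum_jV(\mathbb E_\mu f_j,\mathbb Eg_j)$, where $g_j$ is averaged uniformly. We distinguish three cases:

- (i) in general, put $\zeta=\min\{\sigma,\tau\}$;
- (ii) if all $f_j$ take values in $\{0,1\}$, put $\zeta=\tau$;
- (iii) if all $f_j$ and $g_j$ take values in $\{0,1\}$, put $\zeta=\sigma+\tau$.

Let $\Pi_0$ be the law of $(\omega,Y)$ in which $\omega\sim\mu$ and $Y$ is obtained from $x(\omega)$ by flipping each coordinate independently with probability $(1-\beta)/2$.

**Lemma 2.** *There is a law Π of $(\omega,Y)$ with $\omega\sim\mu$ such that*
$$\mathbb E_\Pi\sum_jf_j(\omega)g_j(Y)\le3V_0,\qquad \mathrm{KL}(\Pi\,\|\,\Pi_0)\le\frac6{1-\beta}\,(\Delta+WV_0),$$
*where $W=\kappa^{-1/\zeta}\big(2+\ln(1/\kappa)/\min\{\sigma,\tau\}\big)$.*

**Proof.** We run a random process. Its state consists of a law $\mu'$ on Ω, a law $\nu'$ on the cube, and a set of *open* indices. Initially $\mu'=\mu$, $\nu'$ is uniform, and every $j$ is open. Write $a_j=\mathbb E_{\mu'}f_j$ and $b_j=\mathbb E_{\nu'}g_j$ for the current means. For $i=1,\dots,d$, perform the following two operations.

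*Announcements.* While some open $j$ has $a_j^\sigma b_j^\tau\ge\kappa$, close the first such $j$ and announce one statistic. This means that we draw the statistic from its current law and condition $\mu'$ or $\nu'$ on its value. The statistic is:

- in case (i), the least integer $k\ge0$ with $f_j(\omega)\le2^ka_j$;
- in case (ii), $f_j(\omega)$;
- in case (iii), $f_j(\omega)$ if $a_j\le b_j$, and $g_j(Y)$ otherwise.

*Coordinate step.* Let $m_i$ and $m_i'$ be the means of coordinate $i$ under $\mu'$ and $\nu'$. Draw β-correlated signs $\xi,\eta$. Let $X_i=\operatorname{sign}m_i$ with probability $|m_i|$, and $X_i=\xi$ otherwise. With independent coins, define $Y_i$ from $m_i'$ and η in the same way. Then $X_i$ and $Y_i$ have means $m_i$ and $m_i'$. Condition $\mu'$ on coordinate $i$ being $X_i$, and $\nu'$ on coordinate $i$ being $Y_i$.

At the end, $\nu'$ is the point mass at $Y$, and we draw ω from $\mu'$. Both $\mu'$ and $\nu'$ are martingales, so $\omega\sim\mu$. Let Π be the law of the output.

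**Step 1: collisions.** Let $(a_j^*,b_j^*)$ be the value of $(a_j,b_j)$ just before the announcement for $j$, or the final value if $j$ stays open. Until that time, $V(a_j,b_j)$ is a supermartingale. Indeed, an announcement changes only one argument and preserves its mean, so concavity applies.

In a coordinate step, the two new arguments are independent given $(\xi,\eta)$. Denote their conditional means by $F(\xi)$ and $G(\eta)$. By separate concavity, the expected new value is at most $\mathbb EV(F(\xi),G(\eta))$. Lemma 1 applies because $j$ is still open. Hence
$$\mathbb E\sum_ja_j^*b_j^*\le V_0. \tag{6}$$

If $j$ stays open, the conditional expectation of $f_j(\omega)g_j(Y)$ given the final state is $a_j^*b_j^*$.

Otherwise, suppose that the announcement for $j$ concerns ω. It fixes an upper bound on $f_j(\omega)$ whose conditional expectation is at most $3a_j^*$. In case (i) this follows from $2^ka_j^*\le a_j^*+2f_j(\omega)$, and in the other cases the bound is $f_j(\omega)$ itself. Given the announcement, $g_j(Y)$ still has mean $b_j^*$, because $\nu'$ is a martingale. An announcement about $Y$ is symmetric.

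Thus $\mathbb Ef_j(\omega)g_j(Y)\le3\,\mathbb Ea_j^*b_j^*$ for every $j$, and (6) gives the first assertion.

**Step 2: the entropy of an announcement.** Write $a=a_j^*$ and $b=b_j^*$ for a closed index, so that $a^\sigma b^\tau\ge\kappa$. We claim that its announcement has conditional entropy at most $Wab$.

In case (i), $\mathbb E2^k\le3$, so $H(k)\le\mathbb E\ln2^{k+1}\le\ln6<2$. Also $ab\ge\kappa^{1/\min\{\sigma,\tau\}}$.

In case (ii), the entropy is at most $a\ln(e/a)$, and we have $a\ge\kappa^{1/\sigma}$ and $b\ge\kappa^{1/\tau}$.

In case (iii), the entropy is at most $v\ln(e/v)$ with $v=\min\{a,b\}$. Here $v\ge\kappa^{1/\min\{\sigma,\tau\}}$ and $\max\{a,b\}\ge\kappa^{1/(\sigma+\tau)}$.

The claim follows in each case. By (6), the expected sum of these entropies is at most $WV_0$.

**Step 3: the biases.** Follow the sum of the entropy of $x(\omega)$ under $\mu'$ and the entropy of $\nu'$. It starts at $2d\ln2-\Delta$ and ends at zero.

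An announcement lowers it, in expectation, by at most the entropy of the announcement. Coordinate step $i$ lowers it, in expectation, by the sum of the conditional entropies of $X_i$ and $Y_i$. That sum is at most $2\ln2-(m_i^2+m_i'^2)/2$. Therefore
$$\sum_i\mathbb E\,(m_i^2+m_i'^2)\le2(\Delta+WV_0). \tag{7}$$

**Step 4: the divergence.** Given the past, $(X_i,Y_i)$ has the law
$$p_i(v,v')=\tfrac14(1+m_iv+m_i'v'+\beta_ivv'),\qquad \beta_i=m_im_i'+\beta(1-|m_i|)(1-|m_i'|).$$
Note that $|\beta_i-\beta|\le|m_i|+|m_i'|$. Let $p_0(v,v')=(1+\beta vv')/4$, which is at least $(1-\beta)/4$. Bounding KL by the $\chi^2$-divergence gives
$$\mathrm{KL}(p_i\|p_0)\le\frac{m_i^2+m_i'^2+(\beta_i-\beta)^2}{1-\beta}\le\frac{3(m_i^2+m_i'^2)}{1-\beta}. \tag{8}$$

The output $(\omega,Y)$ determines the entire sequence of states. Its probability is the product of the probabilities of all announcements, the factors $p_i(X_i,Y_i)$, and the final $\mu'(\omega)$. Likewise, $\mu(\omega)$ is the product of the probabilities of the announcements about ω, the marginals $p_i(X_i)$, and the final $\mu'(\omega)$. Dividing, we get
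$$\Pi(Y\mid\omega)\le\prod_ip_i(Y_i\mid X_i).$$
By the chain rule,
$$\mathrm{KL}(\Pi\|\Pi_0)\le\sum_i\mathbb E\ln\frac{p_i(Y_i\mid X_i)}{p_0(Y_i\mid X_i)}\le\sum_i\mathbb E\,\mathrm{KL}(p_i\|p_0).$$
Inequalities (7) and (8) complete the proof. □

### 3.3. From the coupling to the index

Take $\beta=\alpha+\varepsilon$. Hidden-coin, standard and deterministic indexes correspond to cases (i), (ii) and (iii), respectively, and we use the corresponding ζ.

**Lemma 3.** *Suppose that (5) holds, that $\zeta=\Omega(1)$, and that $\sigma,\tau,1-\sigma,1-\tau$ are all $\Omega(\varepsilon)$. Every δ-reliable index with $t\le n/100$ satisfies*
$$D=\tilde O\big(A+\Lambda^{1/\zeta}\big),\qquad\text{where}\quad\Lambda=\max\{1,\;u^\tau t^{1-\tau}n^{-(1-\sigma-\tau)}\}.$$

**Proof.** We may assume $\Lambda\le d$, since $D\le d$ and $\zeta\le1$. Choose $I$ uniformly from $[n]$ and condition on $(s,Z,I)$. Let μ be the conditional law of the whole dataset, and put
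$$x(P)=x_I,\qquad f_j(P)=\Pr[I\in L_j\mid P,s,I],\qquad g_j(y)=\Pr[j\in Q(y)\mid s,Z].$$
A union bound gives $R(I,y)\le\sum_jf_j(P)g_j(y)$.

Let $a_j,b_j$ be the means of $f_j,g_j$. Averaging over $(s,Z,I)$, Definition 1 gives
$$\mathbb E\sum_ja_j=u,\qquad\mathbb E\sum_jb_j\le t,\qquad\mathbb E\sum_ja_jb_j\le t/n.$$
Since $a^{1-\sigma}b^{1-\tau}=a^\tau b^\sigma(ab)^{1-\sigma-\tau}$, Hölder's inequality yields $\mathbb E\sum_ja_j^{1-\sigma}b_j^{1-\tau}\le\Lambda$. Set $\kappa=1/(100K\Lambda)$. Then $\mathbb EV_0\le1/50$ and $W=\tilde O(\Lambda^{1/\zeta})$.

The data points are independent given $s$, so their mutual informations with $Z$ sum to at most $H(Z\mid s)$. Hence $\mathbb E\Delta\le A\ln2$.

Apply Lemma 2 for each $(s,Z,I)$ and mix the resulting laws. We obtain laws Π and $\Pi_0$ of $(s,P,I,Y)$, both with the true marginal on $(s,P,I)$, such that
$$\mathbb E_\Pi R(I,Y)\le0.06,\qquad\mathrm{KL}(\Pi\|\Pi_0)=\tilde O(A+\Lambda^{1/\zeta}).$$

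Let $E$ be the event that $B(P,s)\le\delta$ and $R(I,Y)<1/2$. By Markov's inequality, $\Pi(E)\ge2/3-0.12>1/2$.

Under $\Pi_0$, Hoeffding's inequality shows that $(I,Y)$ is near and isolated except with probability $ne^{-\varepsilon^2d/2}\le e^{-\varepsilon^2d/4}$. Given $(P,s)$ and its distance, the pair is uniform among the pairs at that distance. Thus
$$\Pi_0(E)\le\delta+e^{-\varepsilon^2d/4}\le2e^{-\varepsilon^2D/4},$$
even if $B$ counts only isolated blind pairs. Now apply (4). □

## 4. The relation between reliability and space

### 4.1. Indexes that attain a given reliability

The next construction uses the Gaussian filters of [4], with repetition and sampling. Sampling on both sides is the birthday device familiar from private-coin protocols for equality [2,15].

**Lemma 4.** *Fix $\theta\in[\alpha,1/\alpha]$. Let $G_u,G_q\ge1$ satisfy $G_uG_q\le D$ and $G_u\le\sqrt n$, and put $n'=n/G_u$. There is a δ-reliable hidden-coin index with $A=0$ and*
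$$u=\tilde O\Big(\frac D{G_u}\,n'^{\frac{(\theta-\alpha)^2}{1-\alpha^2}}\Big),\qquad t=\tilde O\Big(\frac D{G_q}\,n'^{\frac{(1-\alpha\theta)^2}{1-\alpha^2}}\Big).$$
*It is standard if $G_u=1$, and deterministic if $G_u=G_q=1$.*

**Proof.** Put $v=\sqrt{2\ln n'}$. The seed consists of $M$ independent standard Gaussian vectors $z_j$. A point $x$ is eligible for list $j$ if $\langle z_j,x\rangle\ge v\sqrt d$, and a query $y$ is eligible if $\langle z_j,y\rangle\ge\theta v\sqrt d$. A point joins each eligible list with probability $1/G_u$, and a query scans each eligible list with probability $1/G_q$, all independently.

For a near pair, the two normalized projections are standard Gaussians with correlation at least α. The probability that both are eligible increases with the correlation. At correlation α, integrate the density over a square of side $1/\sqrt{\ln n}$ with lower corner $(v,\theta v)$. This bounds the probability from below by
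$$\pi=\Omega(1/\ln n)\cdot n'^{-(1+\theta^2-2\alpha\theta)/(1-\alpha^2)}.$$

Let $D'=2D+\ln(3(d+1))$ and $M=\lceil8D'/\pi\rceil$. By the Chernoff bound, a fixed near pair shares at least $4D'$ eligible lists except with probability $e^{-D'}$. When it does, $R\ge1-e^{-4}$.

If $D=d$, take a union bound over the at most $4^d$ pairs of cube points. Otherwise, apply Markov's inequality to the blind fraction at each distance. In both cases the index is δ-reliable.

A point and a query are eligible with probabilities at most $1/n'$ and $n'^{-\theta^2}$, respectively. Two independent uniform points have correlation at most ε in absolute value, except with probability $n^{-\omega(1)}$. For such a pair, the Gaussian tail bound, applied to the first projection plus θ times the second, shows that both are eligible with probability at most
$$n'^{-(1+\theta^2)/(1+\varepsilon)}=O(n'^{-1-\theta^2}).$$
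Hence $u\le M/(G_un')$ and $t=O(Mn'^{-\theta^2}/G_q)$. Substituting $M$ gives the claim. □

### 4.2. Standard indexes

**Theorem 1.** *Fix $\rho_q\in(0,1)$ and define $\rho_u$ by (2).*

*(a) Every δ-reliable standard index with $t=\tilde O(n^{\rho_q})$ satisfies*
$$D=\tilde O\big(1+A+u/n^{\rho_u}\big).$$

*(b) There is a δ-reliable standard index with $A=0$, $u=\tilde O(Dn^{\rho_u})$ and $t=\tilde O(n^{\rho_q})$. There is also one with $A=\tilde O(D)$, $u=1$ and $t=O(1)$.*

**Proof.** Write $\gamma=1-\alpha^2$. For (a), we apply Lemma 3 with $\zeta=\tau$.

*Case 1: $\rho_q<\gamma$.* Choose
$$\tau=\frac{\alpha^2\sqrt{\rho_q}}{\sqrt\gamma\,(1-\sqrt{\gamma\rho_q})}\in(0,1).$$
Then $\alpha^2+\gamma\tau=\alpha^2/(1-\sqrt{\gamma\rho_q})$, and (5) gives $1-\sigma=\tau/(\alpha^2+\gamma\tau)+O(\varepsilon)$. It follows that
$$\frac{(1-\sigma-\tau)-(1-\tau)\rho_q}{\tau}=\frac{(1-\sqrt{\gamma\rho_q})^2}{\alpha^2}-1+\rho_q+O(\varepsilon)=\rho_u+O(\varepsilon).$$
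Since $n^\varepsilon=e$, we obtain $\Lambda^{1/\tau}=\tilde O(1+u/n^{\rho_u})$.

*Case 2: $\rho_q\ge\gamma$.* Here $\rho_u=0$. Choose $\tau=1-\varepsilon$, so that $\sigma=\Theta(\varepsilon)$. Then $\Lambda\le\max\{1,eu^\tau\}$, and $\Lambda^{1/\tau}=O(1+u)$.

For the first index in (b), use Lemma 4 with $G_u=1$, $G_q=D$ and $\theta=\max\{\alpha,(1-\sqrt{\gamma\rho_q})/\alpha\}$.

For the second, let $m=\min\{d,\lceil8(D+\ln n)/\alpha^2\rceil\}$. Store the first $m$ coordinates of every point in the directory, and let $L_i=\{i\}$. A query scans $L_i$ if its inner product with $x_i$ on those coordinates is at least $\alpha m/2$.

A uniform query scans at most $ne^{-\alpha^2m/8}\le1$ lists in expectation. If $m=d$, no near pair is blind. Otherwise, Hoeffding's inequality for sampling without replacement bounds the blind fraction at each distance by $e^{-\alpha^2m/8}\le\delta$. □

The theorem also prices the guarantee sought in [12]. Define the recall rate of a workload of near pairs, chosen independently of the seed, as the average of $R$ over the workload. Let $\delta\ge e^{-d}$, and require that on every dataset and workload the recall rate be at least $1/2$ with probability at least $1-\delta$.

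One-pair workloads and Markov's inequality then give $\Pr[B\le3(d+1)\delta]\ge2/3$, so the bound in (a) holds. Conversely, the first index in (b) meets the requirement, again by Markov's inequality, because each near pair has $R\ge1-e^{-4}$ except with probability $\delta/3$. Its costs are still those measured on random data.

With a single probe, the restriction to lists can be removed. Give each data point a one-bit label. Consider a memory of $M$ cells of $w=n^{o(1)}$ bits, computed from the labeled dataset and a seed. A query sees the seed, tosses coins, and reads one cell.

**Corollary 1.** *Let $d=n^{\Theta(1)}$. Suppose that for every labeled dataset, with probability at least $0.99$ over the seed, the following holds simultaneously for all isolated near pairs $(i,y)$: query $y$ returns the label of $x_i$ with probability at least $2/3$. Then*
$$M\ge d\cdot n^{(c/(c-1))^2-o(1)}.$$

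This is $d$ times the one-probe bound of [4] for an average query.

**Proof.** Choose the labels uniformly. Given $(P,s)$, put $i$ in $L_j$ if cell $j$ has at least $1/200$ nats of information about label $i$. The labels are independent, so $|L_j|\le200w$. By Pinsker's inequality, a cell with $i\notin L_j$ predicts label $i$ with probability at most $0.55$.

With probability at least $0.9$ over $(P,s)$, the guarantee holds for at least $0.9$ of the labelings. Each isolated near pair is then answered correctly with probability at least $0.6$. So its probe finds a list containing $i$ with probability at least $1/9$, and seven independent probes do so with probability above $1/2$.

We have obtained a standard index that is $0$-reliable on isolated pairs, with $A=0$, $t=O(w)$ and $u\le200wM/n$. Apply Theorem 1(a) with an arbitrarily small $\rho_q$. As $\rho_q\to0$, we have $\rho_u\to\alpha^{-2}-1$. □

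### 4.3. Hidden coins and deterministic queries

**Theorem 2.** *Write $T=\max\{u,t\}$.*

*(a) Every δ-reliable hidden-coin index with $T\le n/100$ satisfies*
$$D=\tilde O\big(1+A+(T/n^\rho)^{2/(1-\rho)}\big).$$
*If $D\le n$, there is a δ-reliable hidden-coin index with $A=0$ and $T=\tilde O(D^{(1-\rho)/2}n^\rho)$.*

*(b) Every δ-reliable deterministic index with $T\le n/100$ satisfies*
$$D=\tilde O\big(1+A+(T/n^\rho)^{1/(1-\rho)}\big).$$
*There is a δ-reliable deterministic index with $A=0$ and $T=\tilde O(Dn^\rho)$.*

**Proof.** In Lemma 3, take
$$\sigma=\tau=\frac{\alpha+2\varepsilon}{1+\alpha+2\varepsilon}.$$
Then $\sigma\ge(1-\rho)/2$ and $1-2\sigma=\rho+O(\varepsilon)$, so $\Lambda=O(1+T/n^\rho)$. The lower bounds follow with $\zeta=\sigma$ in (a) and $\zeta=2\sigma$ in (b).

For the upper bounds, use Lemma 4 with $\theta=1$. Take $G_u=G_q=\sqrt D$ in (a), and $G_u=G_q=1$ in (b). □

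## 5. Conclusion

For standard list indexes on random data, we have determined up to logarithmic factors what it costs to make one fixed index reliable. The index must pay $\min\{d,\ln(1/\delta)\}$, either as directory bits per point or as a factor in the space. Independent copies are therefore essentially optimal among indexes with a small directory, even when the lists are fitted to the data.

The bounds do not cover adaptive probing, as in graph search, or adversaries who see only a limited number of answers. For deterministic queries, a factor $D^\rho$ separates the two bounds of Theorem 2(b).

## Appendix A

This appendix treats data-independent hash tables at small relative distance. Here the optimal exponent is $1/c$ [17]. The parameters $r$ and $d$ are now restricted only as stated.

**Theorem 3.** *For each $c>1$ there is a constant $C$ with the following property. Let $(\ln n)^C\le r\le\min\{n,d/\ln n\}$. Let $h_1,\dots,h_\ell$ be random functions on $\{\pm1\}^d$ with any joint distribution. Suppose that*

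- *with probability at least $2/3$, every pair at distance at most $r$ collides in some table; and*
- *each pair at distance at least $cr$ collides in at most $\ell/n$ tables in expectation.*

*Then $\ell=\tilde\Omega\big(r^{(c-1)/(c+1)}n^{1/c}\big)$.*

For comparison, bit sampling with a union bound over difference patterns achieves $\ell=O(r\ln d\cdot n^{1/c})$.

Let $T_z$ be the noise operator that multiplies Fourier level $k$ by $e^{-zk}$. For real $z\ge0$, it corresponds to correlation $e^{-z}$. We need the following instance of Stein interpolation [20].

**Lemma 5.** *For $G\ge0$ on a cube, $z\ge0$ and $\lambda\in[0,1]$,*
$$\langle G^{(1+\lambda)/2},T_{\lambda z}G^{(1+\lambda)/2}\rangle\le(\mathbb EG)^{1-\lambda}\langle G,T_zG\rangle^\lambda.$$

**Proof.** For a unit vector $\phi$ in $L_2$, consider $F(\xi)=\langle T_{\xi z/2}G^{(1+\xi)/2},\phi\rangle$. This function is analytic and bounded on the strip $0\le\operatorname{Re}\xi\le1$.

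Operators $T$ with an imaginary parameter are unitary, so $|F|\le(\mathbb EG)^{1/2}$ on the left boundary. On the right boundary, positivity of $T_{z/2}$ gives $|F|\le\|T_{z/2}G\|_2$. Apply the three-lines theorem at $\xi=\lambda$, maximize over $\phi$, and square. □

**Proof of Theorem 3.** Let $H_j$ range over all buckets of all tables, and put
$$\Psi(z)=\mathbb E\sum_j\langle1_{H_j},T_z1_{H_j}\rangle.$$
As in [17], Ψ is log-convex because it is a nonnegative combination of exponentials. Also $\Psi(0)=\ell$.

*Parameters.* Define $z_{\rm far}$ and $z_{\rm near}$ by
$$(1-e^{-z_{\rm far}})\frac d2=(1+\varepsilon)cr,\qquad z_{\rm near}=(1-(c+2)\varepsilon)\frac{2r}d.$$
Since $r/d\le\varepsilon$, the ratio $c'=z_{\rm far}/z_{\rm near}$ satisfies $c\le c'\le c+O(\varepsilon)$.

Put $n_0=n/2$ and take $C\ge4$. By the Chernoff bound, a pair with correlation $e^{-z_{\rm far}}$ is at distance at least $cr$ except with probability $1/n$. Hence $\Psi(z_{\rm far})\le\ell/n_0$. Let
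$$\vartheta=\max\{1/c',\ \ln(100\ell)/\ln n_0\}.$$
If $\vartheta>1$, then $\ell>n/200$, and the theorem follows from $r\le n$. So assume $\vartheta\le1$. Log-convexity gives
$$\Psi(\vartheta z_{\rm far})\le\ell n_0^{-\vartheta}\le1/100.$$

Now set
$$\lambda=\frac1{c'(1+\vartheta)-1},\quad\alpha'=\frac{1-\lambda}{1+\lambda},\quad z_0=\frac{(\vartheta c'-1)z_{\rm near}}{\alpha'},\quad z_1=z_{\rm far}-z_0.$$
Direct substitution shows that
$$z_0+\lambda z_1=\vartheta z_{\rm far},\qquad\lambda z_1+(1-\alpha')z_0=z_{\rm near},\qquad\frac{\vartheta-\lambda}{1-\lambda}=\frac{\vartheta-1/c'}{\alpha'}. \tag{9}$$
The first identity gives $(1-\lambda)z_1=(1-\vartheta)z_{\rm far}\ge0$, so $0\le z_0\le z_{\rm far}$. Also $\frac{c-1}{c+1}\le\alpha'\le1-1/c'$.

*The coupling.* Draw the tables. Draw a set $S$ that contains each coordinate independently with probability $1-e^{-z_0}$. Outside $S$, draw a pair $(X',Y')$ with correlation $e^{-\lambda z_1}$.

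On $\{\pm1\}^S$, apply case (iii) of Lemma 2 with uniform μ and
$$f_j(x)=1_{H_j}(X',x),\quad g_j(y)=1_{H_j}(Y',y),\quad\beta=\alpha'-\varepsilon,\quad\sigma=\tau=\frac{1-\lambda}2.$$
Then (5) holds, $\Delta=0$ and $\zeta=1-\lambda$.

Let $G_j$ be the average of $1_{H_j}$ over the coordinates in $S$. The means of $f_j$ and $g_j$ are $a_j=G_j(X')$ and $b_j=G_j(Y')$. For every $z\ge0$,
$$\mathbb E\sum_j\langle G_j,T_zG_j\rangle=\Psi(z_0+z).$$
By (9), it follows that $\mathbb E\sum_ja_jb_j\le1/100$. Lemma 5 and Hölder's inequality give
$$\mathbb E\sum_j(a_jb_j)^{(1+\lambda)/2}\le\ell^{1-\lambda}\Psi(z_{\rm far})^\lambda\le n_0^{\vartheta-\lambda}=:\Lambda.$$
Here $1\le\Lambda\le n$, because $\lambda\le1/c'\le\vartheta\le1$.

Take $\kappa=1/(100K\Lambda)$, and mix the laws from Lemma 2 over the tables, $S$, $X'$ and $Y'$. Under Π, the completed pair collides with probability at most $0.06$, and
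$$\mathrm{KL}(\Pi\|\Pi_0)=\tilde O(\Lambda^{1/(1-\lambda)}).$$
With probability at least $2/3$ the tables cover all near pairs. So under Π the pair has distance greater than $r$ with probability at least $1/2$.

*Conclusion.* Under $\Pi_0$, the coordinates of the pair differ independently, each with probability at most
$$\frac{\lambda z_1+(1-\alpha'+\varepsilon)z_0}2\le\frac{(1+\varepsilon c')z_{\rm near}}2\le(1-\varepsilon)\frac rd.$$
Thus the distance exceeds $r$ with probability at most $e^{-\varepsilon^2r/2}$. By (4) and (9),
$$r=\tilde O\big(n_0^{(\vartheta-1/c')/\alpha'}\big),$$
where the hidden power of $\ln n$ does not depend on $C$. For large $C$ this excludes $\vartheta=1/c'$. Therefore
$$100\ell=n_0^\vartheta=\tilde\Omega\big(r^{\alpha'}n_0^{1/c'}\big)=\tilde\Omega\big(r^{(c-1)/(c+1)}n^{1/c}\big).\qquad□$$
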